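# Regret-Based Max-Pressure Control under Persistent Queue Errors: Expected Regret or Gridlock

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret-based max-pressure (MP) signal control scores each phase under $K$ estimation-error scenarios and aggregates the resulting regrets. Its known stability guarantee requires a service reserve larger than an uncertainty term. This paper asks which aggregation rules actually lose capacity. We work with point queues, known constant routing and service, and multiplicative queue errors that are constant in time. We prove a dichotomy for all deterministic, scale-invariant rules that depend only on the current regret matrix and avoid strictly dominated phases. A rule that minimizes expected regret under one fixed distribution is maximally stable on every network. For every other rule, there is a network with at most $K$ intersections and arbitrarily small errors on which some arbitrarily light constant demand is never served. For $K\ge3$, every Wasserstein ball of positive radius gives a rule of the second kind. On two-phase rings, the robust controllers stabilize every strictly admissible demand if an explicit loop gain is below one, and no demand that uses the ring if it is above one. For networks in which each movement can be served alone, we also find sharp error tolerances against gridlock for minimax regret and max-min pressure. Finally, sharing one slowly updated distribution across the network restores maximum stability and retains the robust regret bound in time average.

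## 1 Introduction

Max-pressure (MP) control lets each intersection choose its phase from local queues and still stabilizes every strictly admissible demand (Tassiulas and Ephremides, 1992; Varaiya, 2013). This property, called maximum stability, survives some changes to the weights (Leonardi, 2013) and some forms of measurement noise (Charalambous et al., 2023). It does not survive all changes to the model. Finite storage can produce deadlocks (Gregoire et al., 2015), and queue-size weights without a downstream term can destabilize multihop networks (Bramson et al., 2021).

Recent controllers combine several pressure scores at each intersection. Tan, Hu, and Wang (2026) compute the regret of each phase under $K$ error scenarios. Their Stochastic Regret MP minimizes expected regret, and their Distributionally Robust (DR) Regret MP minimizes the worst expected regret over a Wasserstein ball. They prove stability when the service reserve exceeds a loss coefficient, and give no converse. Zhu and Tan (2026) show that adaptive local mixtures of MP scores preserve stability in a finite-storage model. There the constituent controllers agree on the only queues that can grow without bound. Under multiplicative errors, by contrast, the disagreement between scenarios grows with the queues.

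This leaves open whether aggregation itself costs capacity. The question is sharpest when the errors are persistent, as with a fixed detector gain. Each scenario then defines a weighted MP controller that is maximally stable *even if the scenario is wrong*. Any instability must therefore come from the way the scenarios are combined.

Decision theory suggests how this could happen. Choices that no single probability distribution explains can be combined into a sure loss, known as a Dutch book (de Finetti, 1937). Rabin and Weizsäcker (2009) prove a related result for decisions evaluated one at a time. Minimax regret is known to make choices that no distribution explains (Anderson and Zachary, 2022). The separation step in our first proof is de Finetti's argument. What we add is a network in which the sure loss sustains itself, and an exact analysis of the resulting queues on rings.

For persistent multiplicative queue errors in the point-queue model, the paper contributes the following.

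- **A dichotomy for regret aggregation.** Among the deterministic rules of Definition 2, only expected-regret rules are maximally stable on every network. Every other rule has zero throughput on some network with arbitrarily small errors and light constant demand (Theorem 1).

- **The stability region on two-phase rings.** Apart from the critical case, one loop gain determines whether a robust controller keeps all of the ring's capacity or none of it (Theorem 2). Three intersections suffice to defeat any positive Wasserstein radius (Corollary 1).

- **Sharp error tolerances.** Suppose each movement can be served alone, and let $\varrho$ be the spectral radius of the routing matrix. With two phases per intersection, minimax regret avoids gridlock for relative errors below $(1-\varrho)/\varrho$. For max-min pressure, and for minimax regret with three phases, the tolerance is $(1-\varrho)/(1+\varrho)$ (Theorem 3).

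- **A maximally stable robust controller.** A network-wide distribution, updated slowly toward the scenarios with high regret, gives maximum stability and a time-averaged robust regret guarantee (Theorem 4).

Section 2 gives the model and Section 3 the dichotomy. Section 4 analyzes the robust controllers, Section 5 presents the shared-distribution controller, and Section 6 concludes. Proofs are in the appendices.

## 2 Max-Pressure Control under Persistent Queue Errors

We use the model of Tan et al. (2026), restricted to known constant routing and service and to time-invariant queue errors. Vector inequalities are componentwise, $x^\pm=\max\{\pm x,0\}$, and $\Delta_K$ is the probability simplex. The letter $B$ denotes finite constants that may change from line to line.

### 2.1 Network and traffic dynamics

Intersection $n$ controls the movements in $\mathcal M_n$ and selects a phase $\boldsymbol s_n$ from an ordered list $\mathcal S_n\subseteq\{0,1\}^{\mathcal M_n}$. Write $\mathcal S=\prod_n\mathcal S_n$. The routing matrix $\boldsymbol R=[r_{ml}]$ is nonnegative and row-substochastic, with spectral radius $\varrho<1$. A movement whose row is zero is an *exit movement*. Saturation service is $\boldsymbol C=\operatorname{diag}(c_m)$, with $c_m>0$. Queues are real-valued and satisfy

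$$
\boldsymbol Q(t+1)=\boldsymbol Q(t)+\boldsymbol A(t)-(\boldsymbol I-\boldsymbol R^\top)\boldsymbol D(t),
\qquad D_m(t)=\min\{Q_m(t),c_ms_m(t)\}.
\tag{1}
$$

The arrival vectors $\boldsymbol A(t)\succeq\boldsymbol 0$ are i.i.d. with mean $\boldsymbol\lambda$ and finite second moment. Each is independent of the past and of the current phase. The nominal flow is $\boldsymbol f=(\boldsymbol I-\boldsymbol R^\top)^{-1}\boldsymbol\lambda$.

A demand is *strictly admissible*, written $\boldsymbol\lambda\in\mathcal D^\circ$, if

$$
(\boldsymbol I-\boldsymbol R^\top)\boldsymbol C\bar{\boldsymbol s}\succeq\boldsymbol\lambda+\epsilon_0\boldsymbol 1
\quad\text{for some }\bar{\boldsymbol s}\in\operatorname{co}(\mathcal S),\ \epsilon_0>0.
\tag{2}
$$

A controller *stabilizes* $\boldsymbol\lambda$ if $\limsup_T T^{-1}\sum_{t<T}\mathbb E\|\boldsymbol Q(t)\|_1<\infty$ for every arrival law with that mean and every initial state. It is *maximally stable* if it stabilizes all of $\mathcal D^\circ$.

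### 2.2 Scenarios and controllers

The controller observes $\widehat Q_m(t)=(1+\xi_m)Q_m(t)$. The *actual residual* $\xi_m>-1$ is unknown and constant in time. All results hold for every actual residual, including zero and each of the scenarios below.

The controller holds scenarios $\boldsymbol\xi^1,\dots,\boldsymbol\xi^K\succ-\boldsymbol 1$. They have *error level* $\eta\in(0,1)$ if $|\xi_m^k|\le\eta$ for all $m,k$. Define the gains $g_m^k=1/(1+\xi_m^k)$ and $\boldsymbol g_m=(g_m^k)_k\in\mathbb R^K$. The scenario pressures and regrets of a phase are

$$
\boldsymbol H_n(\boldsymbol s_n)=\sum_{m\in\mathcal M_n}c_ms_m\Big[\widehat Q_m\boldsymbol g_m-\sum_l r_{ml}\widehat Q_l\boldsymbol g_l\Big],
\qquad
L_{n,k}(\boldsymbol s_n)=\max_{\boldsymbol u\in\mathcal S_n}H_{n,k}(\boldsymbol u)-H_{n,k}(\boldsymbol s_n).
$$

For a nonempty compact convex set $\mathcal P\subseteq\Delta_K$, let $h(\boldsymbol x)=\max_{\boldsymbol p\in\mathcal P}\boldsymbol p^\top\boldsymbol x$. The regret controllers of Tan et al. minimize $h(\boldsymbol L_n(\boldsymbol s_n))$ and differ in the choice of $\mathcal P$.

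- *Stochastic Regret* uses a single nominal distribution $\widehat{\boldsymbol\pi}\succ\boldsymbol 0$.
- *DR Regret* uses the distributions reachable from $\widehat{\boldsymbol\pi}$ at transport cost at most $\varepsilon$, for a metric $d_{ij}$ on the scenarios.
- *Set Regret*, or minimax regret, uses $\Delta_K$.

Their *DR-Pressure* and *Set-Pressure* controllers maximize $\min_{\boldsymbol p\in\mathcal P}\boldsymbol p^\top\boldsymbol H_n(\boldsymbol s_n)$ over the last two sets.

**Definition 1 (Gridlock).** A controller *gridlocks* a network if all sufficiently small demands are strictly admissible, and there is a nonzero $\widehat{\boldsymbol q}\succeq\boldsymbol 0$ such that no vehicle is discharged whenever $\widehat{\boldsymbol Q}$ is a multiple of $\widehat{\boldsymbol q}$.

In that case, take constant arrivals $\lambda_m=a\widehat q_m/(1+\xi_m)$ for any $a>0$. From an empty network, $\boldsymbol Q(t)=t\boldsymbol\lambda$ for all $t$. Throughput is zero, however small $a$ is.

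## 3 A Dichotomy for Regret Aggregation

This section identifies the aggregation rules that keep maximum stability. A *pressure matrix* $\boldsymbol H$ has one row $\boldsymbol H_j\in\mathbb R^K$ for each phase. Fix a nonempty set of allowed phase counts, each at least two, and consider only networks with these phase counts.

**Definition 2 (Regret rule).** A *regret rule* $F$ selects one row of each real pressure matrix with an allowed number of rows, subject to three conditions.

- (R1) The choice depends only on the regret matrix. Equivalently, adding the same vector to all rows does not change it.
- (R2) Multiplying the matrix by a positive number does not change the choice.
- (R3) The selected row is never *strictly dominated*, that is, smaller in every scenario than some other row.

The rule is *coherent* if there is one $\boldsymbol p\in\Delta_K$ such that $F(\boldsymbol H)\in\arg\max_j\boldsymbol p^\top\boldsymbol H_j$ for all $\boldsymbol H$.

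Coherent rules are exactly those that minimize expected regret under a fixed distribution. For fixed $\mathcal P$, the three regret controllers are regret rules when ties go to the first listed phase. No continuity is assumed in general.

**Theorem 1 (Expected regret or gridlock).** *Let all intersections apply a regret rule $F$ to a common set of $K$ scenarios.*

1. *If $F$ is coherent, it is maximally stable for every network and every scenario set.*
2. *Otherwise, for every $\eta\in(0,1)$, it gridlocks some network with scenarios of error level $\eta$. This network has at most $K$ intersections, unit service, and one movement per phase.*

Part 1 is the standard stability of weighted MP. It shows that Stochastic Regret with a common nominal distribution needs no uncertainty reserve under persistent queue errors.

For part 2, incoherence yields at most $K$ decisions whose forgone pressures sum to a positive amount in every scenario. We place these decisions at consecutive intersections of a loop, so that the queue held by one intersection is the reason its upstream neighbor refuses to discharge. Appendix A contains the proof.

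**Remark 1 (Vehicles need not circulate).** If a phase may serve two movements, part 2 also holds with $\boldsymbol R^2=\boldsymbol 0$. Every vehicle then crosses at most two intersections. This is also shown in Appendix A.

**Proposition 1 (Wasserstein regret is incoherent).** *Let $K\ge3$. For every nominal distribution $\widehat{\boldsymbol\pi}\succ\boldsymbol 0$, every metric, and every $\varepsilon>0$, DR Regret is incoherent on two-phase intersections, however ties are broken.*

The DR score tends to the stochastic score as $\varepsilon\downarrow0$. The fraction of capacity guaranteed over all networks does not follow it: this fraction is one at $\varepsilon=0$ and zero at every $\varepsilon>0$. The proof is in Appendix A. Here the metric is fixed before the residuals are chosen, and Corollary 1 below treats a metric induced by the residuals.

## 4 Network Stability of the Robust Controllers

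Theorem 1 covers arbitrary rules, but its instability uses constant arrivals in one direction. For the controllers of Section 2.2, much more can be said.

### 4.1 The stability region of a ring

A *ring* has $J\ge2$ intersections, indexed cyclically, each with two phases.

- The ring phase at $n$ serves movement $n$, which sends a fraction $r_n\in(0,1]$ to movement $n+1$. We assume $\prod_nr_n<1$.
- The side phase serves an exit movement $n'$ that receives only exogenous arrivals.

Condition (2) then becomes $f_n/c_n+f_{n'}/c_{n'}<1$ for all $n$.

Let $\boldsymbol X$ be the ring-phase pressure vector minus the side-phase pressure vector. The two phases have regret vectors $\boldsymbol X^-$ and $\boldsymbol X^+$, respectively. A regret controller therefore follows the sign of the *switching function*

$$
\varphi_n(\widehat Q_n,\widehat Q_{n+1},\widehat Q_{n'})=h(\boldsymbol X^+)-h(\boldsymbol X^-).
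\tag{3}
$$

It serves the ring if $\varphi_n>0$ and the side street if $\varphi_n<0$. For DR-Pressure and Set-Pressure, let $\varphi_n$ be the ring score minus the side score. Ties may be broken arbitrarily, and in this subsection each intersection may use its own scenarios and its own $\mathcal P$.

There is a unique $\theta_n>0$ with $\varphi_n(\theta_n,1,0)=0$ (Appendix B.1). It is the ratio of upstream to downstream estimated queue at which the ring phase ties with an empty side street. Define the *loop gain*

$$
\Theta=\prod_{n=1}^J\theta_n .
$$

**Theorem 2 (All or nothing on a ring).** *Consider any of the five controllers of Section 2.2 on a ring.*

1. *If $\Theta<1$, the controller is maximally stable.*
2. *If $\Theta>1$, it stabilizes no demand with $\lambda_n>0$ for some ring movement $n$. For every arrival law with such a mean,*
$$
\Pr\Big\{\liminf_{t\to\infty}\|\boldsymbol Q(t)\|_1/t>0\Big\}\ge1-B/S_0,
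\tag{4}
$$
*where $S_0>0$ is the initial total ring queue and $B$ does not depend on the initial state. If ring arrivals are unbounded, as with Poisson arrivals, the probability is one from every initial state.*

The proof, in Appendix B, tracks the remaining work of each intersection. When $\Theta<1$, an intersection with nearly the largest weighted workload wastes no service. When $\Theta>1$, a ring movement with nearly the smallest weighted workload is never served, so the minimum keeps rising. We leave the case $\Theta=1$ open.

**Remark 2 (Separate calibration).** For Stochastic Regret, $\theta_n=r_n\bar g^{(n)}_{n+1}/\bar g^{(n)}_n$, where $\bar g^{(n)}_m$ is the mean gain that intersection $n$ assigns to movement $m$. If neighbors agree on these means, then $\Theta=\prod_nr_n<1$. If intersections are calibrated separately, the factors need not cancel, and $\Theta$ should be checked.

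### 4.2 A three-intersection example

Take $J=K=3$, unit service, $r_n=r$, and uniform $\widehat{\boldsymbol\pi}$. Let the ring residuals in the three scenarios be the cyclic shifts of $(-\eta,0,\eta)$, and let the side residuals be zero. Each intersection uses the $\ell_1$ distance between its local residual vectors. This is the metric of Tan et al. with a common scale factor absorbed into $\varepsilon$.

**Corollary 1 (No positive radius is safe).** *In this example, let $0<\eta\le1/2$ and $\varepsilon>0$. If*

$$
0<1-r<\min\{3\eta,\varepsilon\}/18,
$$

*then DR Regret has $\Theta>1$. Its queues almost surely grow linearly under every positive Poisson demand on the ring. Stochastic Regret is maximally stable on the same network.*

Table 1 gives exact values for $\eta=1/3$, with $\varepsilon=1/3$ for the two DR controllers. The corollary and the table are derived in Appendix B.4.

**Table 1.** Critical routing fractions in the example.

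| Controller | $\theta_n/r$ | Ring capacity is lost when | $\boldsymbol X/r$ at the tie |
|---|---|---|---|
| Stochastic Regret | $1$ | never | $(1/2,\ 1/4,\ -3/4)$ |
| DR Regret | $23/22$ | $r>22/23$ | $(25/44,\ 13/44,\ -63/88)$ |
| Set Regret | $10/9$ | $r>9/10$ | $(2/3,\ 13/36,\ -2/3)$ |
| DR-Pressure | $3/2$ | $r>2/3$ | $(5/4,\ 3/4,\ -3/8)$ |
| Set-Pressure | $2$ | $r>1/2$ | $(2,\ 5/4,\ 0)$ |

### 4.3 Two natural safeguards

One response to gridlock is to randomize. *Randomized Set Regret* draws its phase from the distribution that minimizes the largest expected scenario regret, the criterion studied by Mastin et al. (2014). Another response is to override the controller whenever its phase would discharge no vehicle.

**Proposition 2 (Neither safeguard restores capacity).**

1. *Let $K\ge2$, $\eta\in(0,1)$, and $\sigma>1/K$. There is a unit-service ring with $K$ scenarios of error level $\eta$ on which Randomized Set Regret stabilizes no demand with $f_n>\sigma$ for all $n$.*
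2. *Take a unit-service ring on which DR Regret or Set Regret has $\Theta>1$. Add to each intersection an exit movement with unit service and zero scenario residuals, green in both phases. Apply the override. For every $\nu\in(1/2,1)$, the demand with flow $\nu$ on all ring and added movements, and zero on the side streets, is strictly admissible but is not stabilized.*

In the worst case, randomization thus keeps at most a fraction $1/K$ of capacity, and the override keeps at most one half. The proof is in Appendix B.5.

### 4.4 Sharp error tolerances

Tan et al. argue that regret is a better target for robustification than absolute pressure. The next result measures this advantage on general routing matrices. Let $\kappa=(1+\eta)/(1-\eta)$.

**Theorem 3 (Error tolerance against gridlock).** *Consider networks in which every movement is served alone by some phase, with common scenarios of error level $\eta$.*

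1. *If $\kappa\varrho<1$, every controller that avoids strictly dominated phases stabilizes all demands with $\sum_mf_m/c_m<1$.*
2. *If $(1+\eta)\varrho<1$ and every intersection has two phases, Set Regret stabilizes the same demands.*
3. *Both bounds are sharp. Let $\eta,\varrho\in(0,1)$. If $\kappa\varrho>1$, Set-Pressure gridlocks some two-phase network with these parameters, and Set Regret gridlocks some three-phase network. If $(1+\eta)\varrho>1$, Set Regret gridlocks some two-phase network.*

At $\varrho=0.8$, two-phase minimax regret is safe from gridlock for errors below 25%, while max-min pressure is safe only below about 11%. For $\varrho\le1/2$, two-phase minimax regret is safe at every error level.

The advantage disappears with a third phase. When each of two loaded phases is bad in some scenario, an empty phase can be the compromise with the least regret. The proof is in Appendix C.

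## 5 Robust Regret with a Shared Distribution

The failures above arise because the worst-case distribution changes with the intersection and the phase. This section instead uses one distribution $\boldsymbol p(t)\in\mathcal P$ for the whole network, with common scenarios.

At time $t$, each intersection minimizes $\boldsymbol p(t)^\top\boldsymbol L_n(\boldsymbol s_n,t)$. The normalized regret and the step size are

$$
\boldsymbol\ell(t)=\frac{\sum_n\boldsymbol L_n(\boldsymbol s_n(t),t)}{1+\|\widehat{\boldsymbol Q}(t)\|_1},
\qquad
\alpha_t=\frac{(t+1)^{-1/4}}{M_t},
\qquad
M_t=1+\max_{u\le t}\|\widehat{\boldsymbol Q}(u)\|_1 .
$$

From any $\boldsymbol p(0)\in\mathcal P$, the distribution is updated by Euclidean projection:

$$
\boldsymbol p(t+1)=\Pi_{\mathcal P}\big[\boldsymbol p(t)+\alpha_t\boldsymbol\ell(t)\big].
\tag{5}
$$

This is online gradient ascent (Zinkevich, 2003) played against best responses, as in Freund and Schapire (1999). The factor $1/M_t$ slows the update when queues are long.

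The benchmark is the normalized worst-case regret that the local robust rule would certify in the current state:

$$
\Gamma(t)=\frac{\sum_n\min_{\boldsymbol s_n}h(\boldsymbol L_n(\boldsymbol s_n,t))}{1+\|\widehat{\boldsymbol Q}(t)\|_1}.
$$

**Theorem 4 (Maximum stability with time-averaged robustness).** *For every network, scenario set, and nonempty compact convex $\mathcal P\subseteq\Delta_K$, controller (5) is maximally stable. For each $\boldsymbol\lambda\in\mathcal D^\circ$, arrival law, and initial state, there is a $B$ such that, for all $T\ge1$,*

$$
\mathbb E\Big[\max_{\boldsymbol p\in\mathcal P}\frac1T\sum_{t<T}\boldsymbol p^\top\boldsymbol\ell(t)\Big]
\le\mathbb E\Big[\frac1T\sum_{t<T}\Gamma(t)\Big]+BT^{-1/4}.
$$

The guarantee concerns the states that this controller visits. It holds against one distribution for the whole network and horizon, which suits persistent errors, and it is not a guarantee for each epoch. The cost is one network-wide sum and one broadcast of a $K$-vector per epoch. The proof is in Appendix D.

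## 6 Conclusion

Under persistent multiplicative queue errors, trusting a wrong scenario costs no capacity, while hedging locally among scenarios can cost all of it. Among regret rules, maximum stability on every network is equivalent to minimizing expected regret under one distribution. On rings, the outcome for the robust controllers can be read from a loop gain computed offline. A slowly updated shared distribution reconciles maximum stability with time-averaged robustness.

These are analytical results for point queues. They do not conflict with the delay reductions that Tan et al. observed in simulation. Our stability statements do not cover time-varying residuals or errors in routing and service, which their sufficient condition allows. Those cases, the critical gain $\Theta=1$, and exact stability regions beyond rings remain open.

## Appendix A Proofs for the Dichotomy

The *drift* of a process is its conditional expected one-step change. Suppose a nonnegative integrable process has drift at most $B-\beta\|\boldsymbol Q(t)\|_1$, with $\beta>0$, from some fixed time on. Summing over time then gives stability. We use this criterion throughout.

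### A.1 Proof of Theorem 1, part 1

For $\boldsymbol p\in\Delta_K$, put $w_m=(1+\xi_m)\boldsymbol p^\top\boldsymbol g_m$ and $\boldsymbol W=\operatorname{diag}(w_m)$. These weights lie in an interval $[w_{\min},w_{\max}]\subset(0,\infty)$ that does not depend on $\boldsymbol p$. Moreover,

$$
\sum_n\boldsymbol p^\top\boldsymbol H_n(\boldsymbol s_n)=\boldsymbol Q^\top\boldsymbol W(\boldsymbol I-\boldsymbol R^\top)\boldsymbol C\boldsymbol s .
$$

Let $V=\frac12\boldsymbol Q^\top\boldsymbol W\boldsymbol Q$. The unused service $\boldsymbol e=\boldsymbol C\boldsymbol s-\boldsymbol D\succeq\boldsymbol 0$ is positive only where $Q_m<c_m$. Hence

$$
\boldsymbol Q^\top\boldsymbol W(\boldsymbol I-\boldsymbol R^\top)\boldsymbol e\le\boldsymbol Q^\top\boldsymbol W\boldsymbol e\le w_{\max}\sum_mc_m^2 .
$$

Expanding (1), the drift of $V$ is at most $B+\boldsymbol Q^\top\boldsymbol W[\boldsymbol\lambda-(\boldsymbol I-\boldsymbol R^\top)\boldsymbol C\boldsymbol s]$. If every intersection maximizes $\boldsymbol p^\top\boldsymbol H_n$, replacing $\boldsymbol s$ by $\bar{\boldsymbol s}$ from (2) can only increase this bound. Therefore

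$$
\operatorname{drift}(V)\le B-\epsilon_0w_{\min}\|\boldsymbol Q\|_1,
\tag{6}
$$

with $B$ independent of $\boldsymbol p$. ∎

### A.2 Proof of Theorem 1, part 2

*Step 1: a sure loss.* Let $\mathcal B$ be the set of all vectors $\boldsymbol H_u-\boldsymbol H_{F(\boldsymbol H)}$, over all matrices $\boldsymbol H$ and rows $u$. By (R2), $\mathcal B$ is closed under positive scaling, so its finite sums form a convex cone $\mathcal C$.

Suppose $\mathcal C$ misses the open positive orthant. Separation then gives a nonzero $\boldsymbol p\succeq\boldsymbol 0$ with $\boldsymbol p^\top\boldsymbol b\le0$ on $\mathcal B$, so $F$ is coherent. Since $F$ is incoherent, $\mathcal C$ contains some $\boldsymbol z\succ\boldsymbol 0$.

Every $\boldsymbol y\prec\boldsymbol 0$ lies in $\mathcal B$: apply (R3) to a matrix with one zero row and all other rows equal to $\boldsymbol y$. For large $a$, this gives $\boldsymbol 1=a\boldsymbol z+(\boldsymbol 1-a\boldsymbol z)\in\mathcal C$. By Carathéodory's theorem for cones,

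$$
\boldsymbol b_1+\dots+\boldsymbol b_J=\boldsymbol 1,\qquad\boldsymbol b_n\in\mathcal B\setminus\{\boldsymbol 0\},\qquad J\le K .
$$

Condition (R3) excludes $\boldsymbol 1\in\mathcal B$, so $J\ge2$. By (R1), there are matrices $\boldsymbol H^n$ whose selected row $j_n=F(\boldsymbol H^n)$ is zero and whose row $u_n\ne j_n$ equals $\boldsymbol b_n$. Read the index $n$ modulo $J$.

*Step 2: the network.* Fix $r\in(0,1)$. For each row $j$ of $\boldsymbol H^n$, intersection $n$ has a movement $(n,j)$ with unit service, served alone by phase $j$. Movement $(n,j_n)$ is an exit movement with gains $\boldsymbol 1$. Every other movement $(n,j)$ sends a fraction $r$ to $(n+1,u_{n+1})$. Define

$$
\boldsymbol x_n=\sum_{i=0}^{J-1}r^i\boldsymbol b_{n+i},
\qquad
\boldsymbol g_{(n,j)}=(1-r^J)\boldsymbol H^n_j+r\boldsymbol x_{n+1}\quad(j\ne j_n).
$$

Since $\boldsymbol x_n-r\boldsymbol x_{n+1}=(1-r^J)\boldsymbol b_n$, we have $\boldsymbol g_{(n,u_n)}=\boldsymbol x_n$. As $r\uparrow1$, every $\boldsymbol x_n$ and every gain vector tends to $\boldsymbol 1$. For $r$ close to one, the residuals $\xi_m^k=1/g_m^k-1$ therefore have error level $\eta$.

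*Step 3: gridlock.* Let $\widehat{\boldsymbol q}$ be zero on the exit movements and one elsewhere. At $\widehat{\boldsymbol Q}=a\widehat{\boldsymbol q}$ with $a>0$, phase $j_n$ has zero pressure. Each phase $j\ne j_n$ has pressure

$$
a(\boldsymbol g_{(n,j)}-r\boldsymbol x_{n+1})=a(1-r^J)\boldsymbol H^n_j .
$$

By (R2), intersection $n$ selects $j_n$, whose queue is empty.

It remains to check admissibility. For small $\epsilon>0$, assign green shares $\epsilon(\boldsymbol I-\boldsymbol R^\top)^{-1}\boldsymbol 1$ and give the remaining time to the exit movements. Net service is then at least $\epsilon\boldsymbol 1$, so all small demands are strictly admissible. ∎

*Proof of Remark 1.* Replace each movement $(n,j)$, $j\ne j_n$, by two movements served in phase $j$. The first is an exit movement with gains $\boldsymbol g_{(n,j)}$ and $\widehat q=1$. The second has gains $\boldsymbol 1$ and $\widehat q=0$, and sends a fraction $r$ to the first movement of phase $u_{n+1}$ at intersection $n+1$. Then $\boldsymbol R^2=\boldsymbol 0$, and the pressure matrices in Step 3 are unchanged. The same green shares give every movement positive net service. ∎

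### A.3 Proof of Proposition 1

Suppose the rule is coherent with distribution $\boldsymbol p$. Let $\boldsymbol x,\boldsymbol y\succeq\boldsymbol 0$ be nonzero with disjoint supports. The matrix with rows $\boldsymbol x,\boldsymbol y$ has regret rows $\boldsymbol y,\boldsymbol x$. Thus $h(\boldsymbol x)>h(\boldsymbol y)$ implies $\boldsymbol p^\top\boldsymbol x\ge\boldsymbol p^\top\boldsymbol y$. Rescaling and exchanging the two vectors gives

$$
\boldsymbol p^\top\boldsymbol x/h(\boldsymbol x)=\boldsymbol p^\top\boldsymbol y/h(\boldsymbol y).
$$

For the unit vectors $\boldsymbol e_k$, this shows that $p_k/h(\boldsymbol e_k)$ is a positive constant. Taking $\boldsymbol x=\boldsymbol e_1+\boldsymbol e_2$ and $\boldsymbol y=\boldsymbol e_3$ then gives $h(\boldsymbol e_1+\boldsymbol e_2)=h(\boldsymbol e_1)+h(\boldsymbol e_2)$. So one feasible transport plan maximizes both the mass at scenario 1 and the mass at scenario 2.

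Because $\varepsilon>0$, we have $h(\boldsymbol e_2)>\widehat\pi_2$. The plan therefore moves some mass $\delta>0$ from a scenario $i\ne2$ to scenario 2. Cancel this move. If $i\ne1$, move mass $\delta\min\{1,d_{i2}/d_{i1}\}$ from $i$ to 1 instead. In either case the cost does not increase and the mass at 1 increases, a contradiction. ∎

## Appendix B Proofs for Rings

### B.1 Switching functions and workloads

Each $\varphi_n$ is continuous and positively homogeneous. It is strictly increasing in its first argument and strictly decreasing in the other two.

Monotonicity is immediate for the pressure controllers. For (3), raise every coordinate of $\boldsymbol X$ by at least $\delta>0$. Neither term of (3) decreases. If $h(\boldsymbol X^-)>0$, then $h(\boldsymbol X^-)$ strictly falls. Otherwise $\boldsymbol X$ is nonnegative on the support of every $\boldsymbol p\in\mathcal P$, and $h(\boldsymbol X^+)$ rises by at least $\delta$.

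In particular, $\varphi_n(0,1,0)<0<\varphi_n(1,0,0)$, so $\theta_n$ exists and is unique. Writing $\varphi_n$ in terms of the true queues preserves these properties. It multiplies $\theta_n$ by $(1+\xi_{n+1})/(1+\xi_n)$ and so leaves $\Theta$ unchanged. We use true queues in B.2 and B.3.

For any network, define $\boldsymbol Y=(\boldsymbol I-\boldsymbol R^\top)^{-1}\boldsymbol Q\succeq\boldsymbol Q$ and $\boldsymbol a(t)=(\boldsymbol I-\boldsymbol R^\top)^{-1}\boldsymbol A(t)$. Then

$$
\boldsymbol Y(t+1)=\boldsymbol Y(t)+\boldsymbol a(t)-\boldsymbol D(t),\qquad\mathbb E\,\boldsymbol a(t)=\boldsymbol f .
\tag{7}
$$

On a ring, $Q_n=Y_n-r_{n-1}Y_{n-1}$. Given a positive $\boldsymbol v\in\mathbb R^J$, let $\boldsymbol y\succeq\boldsymbol v$ solve $v_n=y_n-r_{n-1}y_{n-1}$. In both parts of Theorem 2, we choose $\boldsymbol v$ so that

$$
v_n/v_{n+1}=\theta_n\Theta^{-1/J}.
\tag{8}
$$

### B.2 Proof of Theorem 2, part 1

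Since $\Theta<1$, (8) gives $\varphi_n(v_n,v_{n+1},0)>0$. Put

$$
z_n=\frac{Y_n+c_nQ_{n'}/c_{n'}}{y_n},\qquad\Psi=\max_nz_n .
$$

*Claim.* There are $\delta\in(0,1)$ and $\Psi_0$ such that intersection $n$ discharges its full saturation service whenever $\Psi\ge\Psi_0$ and $z_n\ge(1-\delta)\Psi$.

Suppose it does not. If it selects the side phase, then $Q_{n'}<c_{n'}$. If it selects the ring phase, then $Q_n<c_n$, and monotonicity gives $\varphi_n(c_n,0,Q_{n'})\ge0$. This also bounds $Q_{n'}$, because $\varphi_n(0,0,1)<0$.

In both cases, $Q_{n'}\le B$ and $Y_n\ge(1-\delta)\Psi y_n-B$, with $B$ independent of $\delta$ and $\Psi_0$. Since $Y_j\le\Psi y_j$ for all $j$,

$$
\frac{Q_n}{\Psi}\ge v_n-\delta y_n-\frac B\Psi,
\qquad
\frac{Q_{n+1}}{\Psi}\le v_{n+1}+\delta y_n+\frac B\Psi,
\qquad
\frac{Q_{n'}}{\Psi}\le\frac B\Psi .
$$

For small $\delta$ and large $\Psi_0$, these bounds force $\varphi_n>0$ and $Q_n\ge c_n$. This contradiction proves the claim.

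Let $\boldsymbol\lambda\in\mathcal D^\circ$. By (7), when intersection $n$ discharges fully, the drift of $z_n$ is

$$
\frac{c_n}{y_n}\Big(\frac{f_n}{c_n}+\frac{f_{n'}}{c_{n'}}-1\Big)\le-\beta
$$

for some $\beta>0$. In every state the drift is at most some $\bar\beta>0$. Choose $q\ge2$ with $J\bar\beta(1-\delta)^{q-1}\le\beta/2$, and let $V=\frac12\|\boldsymbol z\|_q^2$. We use the standard inequality (Beck, 2017, Chapter 5)

$$
V(\boldsymbol z+\boldsymbol u)\le V(\boldsymbol z)+\nabla V(\boldsymbol z)^\top\boldsymbol u+\tfrac{q-1}2\|\boldsymbol u\|_q^2,
\qquad
\partial_nV=\|\boldsymbol z\|_q^{2-q}z_n^{q-1}.
$$

The increments of $\boldsymbol z$ have bounded second moments. For $\Psi\ge\Psi_0$, the claim gives

$$
\operatorname{drift}(V)\le B+\|\boldsymbol z\|_q^{2-q}\Psi^{q-1}\big[-\beta+J\bar\beta(1-\delta)^{q-1}\big]\le B-\frac{\beta}{2J}\Psi,
$$

where we used $\|\boldsymbol z\|_q\le J^{1/q}\Psi$. For $\Psi<\Psi_0$ the drift is bounded. Since $\|\boldsymbol Q\|_1\le B\Psi$, stability follows. ∎

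### B.3 Proof of Theorem 2, part 2

We prove a lemma that also covers randomized controllers. Let $\mathcal F_t$ be the history before the phase at time $t$ is drawn.

**Lemma 1 (Workload barrier).** *Let $\boldsymbol v\succ\boldsymbol 0$, $\gamma>0$, and $\sigma\ge0$. Suppose that, given $\mathcal F_t$, intersection $n$ selects the ring phase with probability at most $\sigma$ whenever*

$$
Q_{n+1}>0\quad\text{and}\quad Q_n/v_n\le(1+\gamma)Q_{n+1}/v_{n+1}.
\tag{9}
$$

*If $f_n>\sigma c_n$ for all $n$, then (4) holds. If ring arrivals are also unbounded, the probability in (4) is one from every initial state.*

*Proof.* Put $z_n=Y_n/y_n$ and $\mu=\min_nz_n$. The ring block of $(\boldsymbol I-\boldsymbol R^\top)^{-1}$ has positive entries, so $\mu$ lies between two positive multiples of the total ring queue.

Let $I_n$ indicate the event $z_n\le(1+\delta)\mu$. If $I_n=1$, then

$$
Q_n\le\mu(v_n+\delta y_n),\qquad Q_{n+1}\ge\mu(v_{n+1}-\delta y_n).
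$$

Fix $\delta\in(0,1]$ so small that these bounds imply (9) when $\mu>0$. If $I_n=1$ and $\mu=0$, then $D_n=0$. Hence $\mathbb E[I_nD_n\mid\mathcal F_t]\le\sigma c_n$ in every state.

Set $U_n=(a_n-I_nD_n)/y_n$ and define the martingales

$$
N_n(t)=\sum_{u<t}\big(U_n(u)-\mathbb E[U_n(u)\mid\mathcal F_u]\big).
$$

Let $\beta=\min_n(f_n-\sigma c_n)/y_n>0$ and $\bar c=\max_nc_n/y_n$. By (7), the process $\tilde z_n=z_n-N_n$ satisfies

$$
\tilde z_n(t+1)\ge\tilde z_n(t)+\beta-(1-I_n(t))\,\bar c .
\tag{10}
$$

Let $\Lambda(t)=\mu(0)+\beta t$, and let $E$ be the event that $|N_n(t)|\le\delta\Lambda(t)/6$ for all $n,t$. The Hájek–Rényi–Chow inequality (Chow, 1960) states that a square-integrable martingale with $N(0)=0$ satisfies

$$
\Pr\{|N(t)|\ge b_t\text{ for some }t\ge1\}\le\sum_{t\ge1}b_t^{-2}\,\mathbb E[N(t)-N(t-1)]^2
$$

for every positive nondecreasing sequence $b_t$. Our increments have uniformly bounded variance, so

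$$
\Pr(E^c)\le B\sum_{t\ge1}\Lambda(t)^{-2}\le B/\mu(0).
$$

We may assume $\mu(0)\ge2\bar c/\delta$, since otherwise (4) is trivial for large $B$. On $E$, we show by induction that $\tilde z_n(t)\ge\Lambda(t)$ for all $n$. This holds at $t=0$. If it holds at $t$, then $\mu(t)\ge(1-\delta/6)\Lambda(t)$. When $I_n(t)=1$, (10) gives the next step directly. When $I_n(t)=0$,

$$
\tilde z_n(t)\ge\Big[(1+\delta)\Big(1-\frac\delta6\Big)-\frac\delta6\Big]\Lambda(t)\ge\Big(1+\frac\delta2\Big)\Lambda(t)\ge\Lambda(t)+\bar c,
$$

and (10) again gives the next step. Thus $\mu(t)\ge5\beta t/6$ on $E$, which proves (4).

With unbounded ring arrivals, the total ring queue exceeds any level $S$ at an almost surely finite stopping time. The argument applies from that time with the same $B$. Letting $S\to\infty$ finishes the proof. ∎

For Theorem 2, part 2, take $\boldsymbol v$ from (8) and $\gamma>0$ with $1+\gamma<\Theta^{1/J}$. Then (9) implies $Q_n<\theta_nQ_{n+1}$, so $\varphi_n<0$ whatever the side queue is. Positive demand on one ring movement makes every $f_n$ positive. Lemma 1 therefore applies with $\sigma=0$. By Fatou's lemma, linear growth with positive probability rules out stability. ∎

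### B.4 Proof of Corollary 1 and derivation of Table 1

At each intersection, order the scenarios so that the pairs $(\xi_n^k,\xi_{n+1}^k)$ are $(-\eta,0)$, $(0,\eta)$, and $(\eta,-\eta)$. Then $d_{12}=2\eta$ and $d_{13}=d_{23}=3\eta$.

First evaluate (3) at estimated queues $(1,1,0)$ with $r=1$. Here

$$
\boldsymbol X=(x_1,\ x_2,\ -x_1-x_2),\qquad x_1=\frac\eta{1-\eta},\qquad x_2=\frac\eta{1+\eta}.
$$

Put $e=\varepsilon/(3\eta)$. Moving as much mass as possible to scenario 3 gives

$$
h(\boldsymbol X^-)=(x_1+x_2)\min\{1,\tfrac13+e\}.
$$

For $\eta\le1/2$ we have $x_1-x_2\le2x_1/3$, so $\boldsymbol X^+$ has Lipschitz constant $x_1/(3\eta)$. Transport of cost $\varepsilon$ changes an expectation by at most $\varepsilon$ times the Lipschitz constant. Hence

$$
h(\boldsymbol X^+)\le\min\{x_1,\ \tfrac13(x_1+x_2)+ex_1\}.
$$

Treating $e\le2/3$ and $e>2/3$ separately gives $\varphi_n(1,1,0)\le-x_2\min\{1,e\}$ at $r=1$.

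Lowering the routing fraction to $r$ raises each coordinate of $\boldsymbol X$ by at most $(1-r)/(1-\eta)$. It therefore raises $\varphi_n$ by at most twice that amount. Since $(1-\eta)/(1+\eta)\ge1/3$, we still have $\varphi_n(1,1,0)<0$ when $1-r<\eta\min\{1,e\}/6$. This is the stated condition, and it gives $\theta_n>1$. Stochastic Regret has $\theta_n=r$, so Theorem 2 gives both conclusions. ∎

For Table 1, the distances are $d_{12}=2/3$ and $d_{13}=d_{23}=1$. At queues $(ru,1,0)$,

$$
\boldsymbol X/r=\big(\tfrac32u-1,\ u-\tfrac34,\ \tfrac34u-\tfrac32\big).
$$

The Stochastic and Set rows follow by inspection. For DR Regret at $u=23/22$, the distribution $(\frac23,\frac13,0)$ attains the Lipschitz bound for $\boldsymbol X^+$, and $h(\boldsymbol X^+)=h(\boldsymbol X^-)=21r/44$. For DR-Pressure at $u=3/2$, the distribution $(0,\frac13,\frac23)$ attains the Lipschitz lower bound, which is zero.

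### B.5 Proof of Proposition 2

Let $g_+=1/(1-\eta)$, $g_-=1/(1+\eta)$, and $\tau=(g_+-g_-)/(J-1)$. The *sawtooth ring* has unit service, $r_n=r$, side gains equal to one, and $K=J$ scenarios. Its ring gains are the cyclic shifts of $(g_+,g_+-\tau,\dots,g_-)$.

*Part 1.* Selecting the ring phase with probability $\omega$ gives worst expected regret

$$
\max\big\{\omega\max_kX_k^-,\ (1-\omega)\max_kX_k^+\big\}.
$$

For $\boldsymbol X\ne\boldsymbol 0$, the minimizer is

$$
\omega(\boldsymbol X)=\frac{\max_kX_k^+}{\max_kX_k^++\max_kX_k^-}.
$$

This function is continuous, nondecreasing, and scale-invariant.

Use the sawtooth ring and take $v_n=1/(1+\xi_n)$. Under (9), $\boldsymbol X\preceq\widehat Q_{n+1}\boldsymbol X^*$, where $\boldsymbol X^*=(1+\gamma)\boldsymbol g_n-r\boldsymbol g_{n+1}$. As $\gamma\downarrow0$ and $r\uparrow1$, one coordinate of $\boldsymbol X^*$ tends to $-(K-1)\tau$ and the others tend to $\tau$. Thus $\omega(\boldsymbol X^*)\to1/K<\sigma$, and Lemma 1 applies for suitable $\gamma$ and $r$.

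*Part 2.* The added movement contributes equally to both phases, so it does not change the regrets. Give each added movement one initial vehicle and Bernoulli($\nu$) arrivals, independent of all other arrivals. At each later epoch its queue equals its latest arrival.

This arrival affects the ring only through the override. We may therefore exclude it from $\mathcal F_t$ and regard it as the controller's random draw. An override requires the added queue to be empty, which has probability at most $1-\nu$. With $\boldsymbol v$ and $\gamma$ as in B.3, Lemma 1 applies with $\sigma=1-\nu<\nu=f_n$. The demand is strictly admissible because $\nu<1$. ∎

## Appendix C Proof of Theorem 3

*Parts 1 and 2.* Choose $\varrho'>\varrho$ that satisfies the same strict inequality as $\varrho$. The vector $\boldsymbol v=(\varrho'\boldsymbol I-\boldsymbol R)^{-1}\boldsymbol 1$ is positive and satisfies $\boldsymbol R\boldsymbol v\preceq\varrho'\boldsymbol v$.

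Let $U_l=\max_kg_l^k\widehat Q_l$, and let $m$ maximize $U_l/v_l$. Then $U_m$ and $Q_m$ are each at least a fixed positive multiple of $\|\boldsymbol Q\|_1$. Also $\sum_lr_{ml}U_l\le\varrho'U_m$, and $g_m^k\widehat Q_m\ge U_m/\kappa$ for all $k$. The phase that serves $m$ alone therefore has scenario pressures $H_k$ with

$$
\min_kH_k\ge c_mU_m(1/\kappa-\varrho'),\qquad\max_kH_k\ge c_mU_m(1-\varrho').
\tag{11}
$$

Let $\|\boldsymbol Q\|_1$ be large, so that $Q_m\ge c_m$. Suppose the intersection of $m$ selects a phase in which every served movement $l$ has $Q_l<c_l$. That phase has pressure at most a constant $B$ in every scenario.

In part 1, (11) shows that the selected phase is strictly dominated, a contradiction.

In part 2, let $\boldsymbol X$ be the pressure vector of the phase serving $m$ minus that of the selected phase. Since $1+1/\kappa=2/(1+\eta)$,

$$
\max_kX_k+\min_kX_k\ge2c_mU_m\Big(\frac1{1+\eta}-\varrho'\Big)-2B>0 .
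$$

Then $\max_kX_k^+>\max_kX_k^-$, so Set Regret strictly prefers to serve $m$. This is again a contradiction.

Thus, in every sufficiently large state, some movement discharges its saturation service. By (7), the total workload $Z=\sum_lY_l/c_l$ then has drift at most $\sum_lf_l/c_l-1<0$. Its increments have bounded second moments, so the criterion of Appendix A applies to $Z^2/2$.

*Part 3.* Take the sawtooth ring of B.5 with $r=\varrho$, estimated ring queues equal to one, and empty side streets. One coordinate of $\boldsymbol X$ is $g_--rg_+$. The others lie in $(0,(1-r)g_++\tau]$.

If $\kappa r>1$, then $\min_kX_k<0$, and Set-Pressure selects the empty side street at every intersection.

If $(1+\eta)r>1$, then $g_++g_-<2rg_+$. For large $J$,

$$
\max_kX_k+\min_kX_k\le g_++g_--2rg_++\tau<0,
$$

so Set Regret also selects the empty side street everywhere.

For three phases, take two intersections shared by two separate rings, each with routing fraction $r=\varrho$ and unit service. Each intersection has one phase for each ring and one for a side street. Scenario 1 gives gains $(g_+,g_-)$ to the first ring and $(g_-,g_+)$ to the second. Scenario 2 exchanges them, and side gains are one.

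Put $x_1=g_+-rg_-$ and $x_2=rg_+-g_-$. Both are positive when $\kappa r>1$. With unit estimated ring queues and empty side streets, each intersection has pressure rows

$$
(x_1,-x_2),\qquad(-x_2,x_1),\qquad(0,0).
$$

Their maximum regrets are $x_1+x_2$, $x_1+x_2$, and $x_1$. Set Regret selects the empty phase.

All these choices are strict and invariant under scaling of the queues. Small demands are strictly admissible by the argument in A.2, Step 3. ∎

## Appendix D Proof of Theorem 4

*Stability.* Pressures are linear in $\widehat{\boldsymbol Q}$, so $\|\boldsymbol\ell(t)\|_2\le G$ for a constant $G$. Put

$$
w_m(t)=(1+\xi_m)\boldsymbol p(t)^\top\boldsymbol g_m,\qquad V_t=\tfrac12\sum_mw_m(t)Q_m(t)^2 .
$$

Projection is nonexpansive, so $|w_m(t+1)-w_m(t)|\le B\alpha_t$. With the weights held at their time-$t$ values, (6) applies. The change of weights adds to the drift at most

$$
B\alpha_t(1+\|\boldsymbol Q(t)\|_1)^2\le B(t+1)^{-1/4}(1+\|\boldsymbol Q(t)\|_1).
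$$

Hence there are constants $t_0$ and $B_1$ such that

$$
\operatorname{drift}(V_t)\le B_1-\tfrac12\epsilon_0w_{\min}\|\boldsymbol Q(t)\|_1\qquad(t\ge t_0).
\tag{12}
$$

Since $\mathbb EV_{t_0}<\infty$, the controller stabilizes every $\boldsymbol\lambda\in\mathcal D^\circ$.

*The running maximum.* By (12), $V_t+B_1(T-t)$ is a nonnegative supermartingale for $t_0\le t\le T$. Put $S=\mathbb EV_{t_0}+B_1T$. The maximal inequality gives

$$
\Pr\Big\{\max_{t_0\le t\le T}V_t>x^2\Big\}\le\min\{1,S/x^2\}.
$$

Integrating over $x$ gives $\mathbb E\max_{t_0\le t\le T}\sqrt{V_t}\le2\sqrt S$. The first $t_0$ epochs contribute a constant, so $\mathbb EM_T\le B\sqrt T$ for $T\ge1$.

*Regret.* For $\boldsymbol p\in\mathcal P$, (5) and nonexpansiveness give

$$
(\boldsymbol p-\boldsymbol p(t))^\top\boldsymbol\ell(t)\le\frac{\|\boldsymbol p-\boldsymbol p(t)\|_2^2-\|\boldsymbol p-\boldsymbol p(t+1)\|_2^2}{2\alpha_t}+\frac{\alpha_tG^2}2 .
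$$

The steps $\alpha_t$ are nonincreasing, and the simplex has squared diameter at most 2. Summing shows that, on every sample path and for all $\boldsymbol p\in\mathcal P$,

$$
\sum_{t<T}(\boldsymbol p-\boldsymbol p(t))^\top\boldsymbol\ell(t)\le\frac1{\alpha_{T-1}}+\frac{G^2}2\sum_{t<T}\alpha_t\le T^{1/4}M_T+G^2T^{3/4}.
$$

Each intersection minimizes $\boldsymbol p(t)^\top\boldsymbol L_n$, and $\boldsymbol p(t)\in\mathcal P$. Hence $\boldsymbol p(t)^\top\boldsymbol\ell(t)\le\Gamma(t)$. Maximizing over $\boldsymbol p$, taking expectations, and dividing by $T$ gives the stated bound. ∎
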